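# Common Randomness Generation from Singular Analytic Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many bits of common randomness (CR) one transmitted bit can produce when the observations of two terminals satisfy exact equations. The terminals observe i.i.d. samples of $X\in\mathbb R^m$ and $Y=\psi(X,S)$. Here $(X,S)$ has a density bounded above and away from zero on a cube, and $\psi$ is real-analytic and injective in $S$. If $Y$ confines $X$ to a curve, the CR capacity over a one-way channel of capacity $t>0$ is $Qt+O(1)$. The slope $Q$ is the Hausdorff dimension of a Carnot–Carathéodory metric defined by the source, and is infinite when the bracket condition fails. Its largest finite value is $1+\binom m2$. We also find the exact slope when $Y$ confines $X$ to a hypersurface, and for independent additive noise of any dimension. For two-way communication, when each terminal lacks one real parameter, the bracket condition holds and $t\ge1$, the capacity equals the support function of a Newton polygon up to a logarithmic term. In the remaining dimensions, our bounds on the leading term differ by at most a dimensional factor.

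## I. Introduction

In common randomness (CR) generation, Alice and Bob use correlated observations and limited communication to agree on a random variable of large entropy. This variable can then be used for identification, randomized coding or key generation; see [1] for a recent survey.

Ahlswede and Csiszár [2] determined the CR capacity of finite sources. Labidi, Ezzine, Wiese, Deppe and Boche [3] gave single-letter bounds for Polish alphabets under the assumption $I(X;Y)<\infty$. Under that assumption, a channel of capacity $t$ gives a CR rate of at most $t+I(X;Y)$. At high rate, a transmitted bit is therefore worth only one common bit. At the other extreme, perfectly correlated Gaussian sources have infinite CR capacity [4].

Many simple sources lie between these extremes. Suppose that Bob knows a parabola $y(\cdot)$ and Alice knows $X=(\xi,y(\xi),y'(\xi))$. Alice sends the number $\xi_0$ formed by the first $t$ bits of $\xi$. Bob can then locate each coordinate of $X$ to $t$ bits, which suggests $3t$ common bits. However, Alice can also compute $y(\xi_0)$ to $2t$ bits by linear extrapolation. Together with $\xi_0$ and $y'(\xi_0)$, this gives about $4t$ common bits from a three-dimensional observation. Is four optimal, and what determines this number for other sources?

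To our knowledge, this question has not been studied. The common information dimension of [5] measures shared continuous randomness, but not its tradeoff against communication. Point–line incidences over finite fields are treated in [6], where the key length has a threshold behavior. For interactive protocols, see [7], which also relates key generation to hypercontractivity, and the round separations for finite sources in [8].

The main contribution of this paper is to answer the question for three classes of analytic sources: those in which $Y$ confines $X$ to a curve, those in which it confines $X$ to a hypersurface, and those with independent additive noise. Our results settle the one-way slope of all analytic sources with $m\le3$, and decide in every dimension whether the one-way capacity is finite for $t>0$. We also find the leading term of the two-way capacity when each terminal lacks one parameter.

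Our tools come largely from harmonic analysis. The Newton polygon is that of Tao and Wright [9], who built on Christ's method of refinements [10]. Its relation to Jacobians of flows appears in [9], [11], and weighted estimates appear in [11], [12]. Our Lemma 19 adapts Gressman's argument for polynomial curves [13] to analytic maps. The passage from integral inequalities to entropy, and the use of Fisher information, follow ideas in [14]. The choice of coordinates for additive noise is the usual one in Brascamp–Lieb theory [15].

*Paper Outline:* Section II introduces the sources, their invariants and the analytic tools. Section III contains the system model and the main results. Section IV proves the lower bounds and then the upper bounds. Section V concludes.

## II. Preliminaries

Logarithms are to base 2, and $|E|$ is the Lebesgue measure of a set $E$. Constants $c$, and those implied by $\lesssim$ and $O(\cdot)$, depend only on the source and may change from line to line.

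### A. Analytic Sources

**Definition 1.** Let $m,\ell\ge1$, $d=m+\ell$ and $\Omega=[0,1]^m\times[0,1]^\ell$. Let $Z=(X,S)$ have a density on $\Omega$ that is bounded above and away from zero. Let $\psi$ be a real-analytic map from a neighborhood of $\Omega$ to a Euclidean space, with $s\mapsto\psi(x,s)$ injective on $[0,1]^\ell$ for every $x\in[0,1]^m$. We call $(X,Y)$, with $Y=\psi(Z)$, an *analytic source*.

Write the maximal rank of $d\psi$ as $d-k$. Thus Alice lacks $\ell$ parameters of $Z$, and Bob lacks $k$. Injectivity forces $\partial_s\psi$ to have rank $\ell$ almost everywhere, so $k\le m$. If $k<m$, then $Y$ confines $X$ to a null set and $I(X;Y)=\infty$.

After permuting the coordinates of $x$, we can choose $d-k$ components $\psi'$ of $\psi$ with
$$D:=\det\frac{\partial\psi'}{\partial(z_{k+1},\dots,z_d)}\not\equiv0 .$$
Define vector fields by
$$A_i=\partial_{s_i}\quad(i\le\ell),\qquad B_ig=\det\frac{\partial(g,\psi')}{\partial(z_i,z_{k+1},\dots,z_d)}\quad(i\le k).$$
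They are analytic and divergence-free. The flows of the $A_i$ preserve $x$, and those of the $B_i$ preserve $\psi$. Moreover, $B_iz_j=D\delta_{ij}$ for $j\le k$, so the $B_i$ form a basis of $\ker d\psi$ wherever $D\ne0$.

Let $\bar B_i(x,s)\in\mathbb R^m$ be the $x$-component of $B_i$, and put $\mathcal V(z)=\operatorname{span}_i\bar B_i(z)$. Where $D\ne0$, this is the tangent space of the set to which $Y$ confines $X$.

**Definition 2.** Let $\mathcal D^j(x)$ be the span at $x$ of all Lie brackets of at most $j$ of the fields $\bar B_i(\cdot,s)$, where $i\le k$ and $s\in[0,1]^\ell$. Put $n_0=0$, $n_j=\max_x\dim\mathcal D^j(x)$ and
$$Q=\sum_{j\ge0}(m-n_j).$$
The *bracket condition* is $Q<\infty$.

A *letter* is one of the fields $A_i,B_i$. A *bracket* is a letter or an expression $[V_1,[V_2,\dots,V_j]]$ in letters. A *frame* is a $d$-tuple of brackets whose determinant is not identically zero. Its *bidegree* $(a,b)$ counts its letters of types $A$ and $B$. Neither type alone gives a frame, so $a,b\ge1$.

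**Definition 3.** The *Newton polygon* $\mathcal N$ is the convex hull of the quadrants $(a,b)+[0,\infty)^2$, taken over all frames. For $t,\tilde t\ge0$, put
$$\Gamma(t,\tilde t)=\min_{(a,b)\in\mathcal N}(bt+a\tilde t).$$

The polygon has finitely many vertices, each of which is the bidegree of a frame.

**Lemma 4.** *Frames exist if and only if $Q<\infty$. In that case, $\Gamma(1,0)=Q$.*

*Proof.* Let $\mathcal F^j$ be spanned by the brackets with at most $j$ letters of type $B$. Work on the dense open set where all $\mathcal F^j$ and $\mathcal D^j$ have maximal rank. We claim that $\mathcal F^j=\mathcal D^j\oplus\mathbb R^\ell$.

This is clear for $j=0$. Bracketing with $A_i$ differentiates in $s_i$, and the Taylor coefficients of an analytic map span the same space as its values. This gives the case $j=1$. Inductively,
$$\mathcal F^{j+1}\supset\mathcal F^j+[\mathcal F^1,\mathcal F^j]=\mathcal D^{j+1}\oplus\mathbb R^\ell .$$
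Conversely, a bracket with $j+1$ letters of type $B$ is obtained from a section of the right-hand side by differentiations in $s$. These preserve such sections, which proves the claim.

Choosing a basis greedily from $\mathcal F^0\subset\mathcal F^1\subset\cdots$ now shows that the least possible $b$ is $\sum_{j\ge0}(d-\dim\mathcal F^j)=Q$. ∎

### B. Known Facts

*Definable* means globally subanalytic [16]. This class contains the sets described by first-order formulas in polynomials and in analytic functions restricted to compact boxes.

**(F1)** [17, Sec. 5] In a definable family of subsets of a fixed bounded set, each member of dimension at most $i$ is the union of boundedly many images of $C^1$ maps on $(0,1)^i$ with derivative of norm at most 1. For $i=0$, this bounds its cardinality.

**(F2)** [16] Definable maps have definable sections over their images, also in families. Definable bijections preserve dimension. A definable smooth map of rank at most $i$ has an image of dimension at most $i$.

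**(F3)** If $\rho\not\equiv0$ is analytic near a cube, then $\log|\rho|$ is integrable on it. Consequently, if $Z'$ has a bounded density on a cube, and $\Xi$ is analytic near it and somewhere a submersion, then the differential entropy $h(\Xi(Z'))$ is finite. Indeed, append coordinates to $\Xi$ to obtain a nonzero Jacobian, bound the multiplicity by (F1), and change variables.

**(F4)** [13, Thm. 1] For each $N\ge1$ there is $c_N>0$ with the following property. Every measurable $T\subset\mathbb R$ of finite positive measure has a subset $T'$ with $|T'|\ge|T|/(2N)$ and
$$\int_T|P|\ge c_N|T|^{j+1}|P^{(j)}(u)|$$
for all $u\in T'$, all $j\ge0$ and all polynomials $P$ of degree at most $N$.

**(F5)** [18] Suppose that $Q<\infty$ and that all $\mathcal D^j$ have maximal rank near $x_0$. The *Carnot–Carathéodory distance* is the infimum of the lengths of curves tangent to $\mathcal D^1$. Its balls of small radius $\delta$, centered near $x_0$, have volume comparable to $\delta^Q$. In particular, $Q$ is its local Hausdorff dimension.

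### C. Sets Swept by Flows

Assume $Q<\infty$. For a word $V_1,\dots,V_r$ of letters, put
$$\Phi(z,u)=e^{u_rV_r}\circ\cdots\circ e^{u_1V_1}(z).$$
For a set $I$ of $d$ indices, let $J_I$ be the corresponding minor of $\partial_u\Phi$. We write $J$ when $r=d$. The bidegree of a monomial in $u$ counts its variables according to the types of their letters.

**Lemma 5.**

1. *Every monomial in the Taylor series in $u$ of $J_I\prod_{i\in I}u_i$ has its bidegree in $\mathcal N$.*
2. *For each vertex $(a,b)$, there are a word of length $d$ and a multi-index $\beta$ such that $\prod_iu_i^{1+\beta_i}$ has bidegree $(a,b)$ and $\rho_0(z):=\partial_u^\beta J(z,0)\not\equiv0$.*

*Proof.* Pull the columns of $\partial_u\Phi$ back to $z$. Since the flows preserve volume, we have, as power series,
$$J_I=\det\Big(\big(e^{u_1\operatorname{ad}V_1}\cdots e^{u_{i-1}\operatorname{ad}V_{i-1}}V_i\big)(z)\Big)_{i\in I}.\tag{1}$$
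Expanding proves the first statement.

For the second, give the two types of letters positive integer weights for which $(a,b)$ is the unique point of least weight $w^*$ in $\mathcal N$. Let $\mathcal G^j$ be spanned by the brackets of weight at most $j$, and fix $z$ where all these spaces have maximal rank. Since $[\mathcal G^i,\mathcal G^j]\subset\mathcal G^{i+j}$,
$$\mathfrak g=\bigoplus_j\mathfrak g_j,\qquad \mathfrak g_j=\mathcal G^j(z)/\mathcal G^{j-1}(z),$$
is a nilpotent Lie algebra of dimension $d$, generated by the classes of the letters. Greedy choice of a frame gives $w^*=\sum_jj\dim\mathfrak g_j$.

In a basis adapted to the filtration, $d$ brackets of total weight $w^*$ have the same determinant as their classes. Hence the part of weight $w^*$ in $u_1\cdots u_dJ$ is $u_1\cdots u_d\bar J$, where $\bar J$ is (1) computed in $\mathfrak g$. This is the Jacobian of the same word of flows on the simply connected group of $\mathfrak g$.

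Some word has $\bar J\not\equiv0$, by Krener's argument [19]. Namely, if a word of length $j<d$ has rank $j$ at a point, its local image is a $j$-manifold. The generators cannot all be tangent to this manifold, so appending one of them gives rank $j+1$ somewhere.

Every monomial of the resulting $u_1\cdots u_d\bar J$ has weight $w^*$ and bidegree in $\mathcal N$. Its bidegree is therefore $(a,b)$. ∎

The next lemma is a standard consequence of the Bautin ideal argument; compare [20].

**Lemma 6.** *Let $\varphi(p,u)$ be real-analytic near $\mathcal P\times\{0\}$, with $\mathcal P$ compact and $u\in\mathbb R$, and let $\beta\ge0$ be an integer. There are $N$ and $\tau_0>0$ such that, for each $p\in\mathcal P$, some real polynomial $P$ of degree at most $N$ satisfies, uniformly in $p$,*
$$|P(u)|\lesssim|\varphi(p,u)|\quad(|u|\le\tau_0),\qquad|\partial_u^\beta\varphi(p,0)|\lesssim\max_{j\le\beta}|P^{(j)}(0)|.$$

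*Proof.* Write $\varphi=\sum_j\varphi_j(p)u^j$. In the Noetherian ring of germs at $(p_0,0)$, the ideal $\mathfrak a$ generated by the $\varphi_j$ is generated by finitely many of them. Since $\varphi\in\mathfrak a+(u^j)$ for all $j$, Krull's intersection theorem gives $\varphi\in\mathfrak a$. By compactness and Cauchy's estimates, there are $N_0$ and $\tau_0$ such that, for complex $u$,
$$\max_{|u|\le8\tau_0}|\varphi(p,u)|\lesssim\max_{j\le N_0}|\varphi_j(p)|\lesssim M(p):=\max_{|u|\le\tau_0}|\varphi(p,u)|.$$
If $M(p)=0$, take $P=0$. Otherwise, Jensen's formula bounds the number of zeros $\zeta$ in $|u|\le2\tau_0$. Put $P=M(p)\prod_\zeta(u-\zeta)$.

The quotient $\varphi/P$ is uniformly bounded by the maximum principle. It has no zeros in $|u|\le2\tau_0$, and its modulus is $\gtrsim1$ somewhere in $|u|\le\tau_0$. Harnack's inequality gives $|\varphi/P|\gtrsim1$ throughout the latter disc. Cauchy's estimates and the Leibniz rule give the second claim. ∎

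Fix a word and a multi-index for each vertex. Let $N\ge1$ and $\tau_0$ be valid in Lemma 6 for the finitely many functions
$$u_i\mapsto\partial_{u_{i+1}}^{\beta_{i+1}}\cdots\partial_{u_d}^{\beta_d}J(z,u_1,\dots,u_i,0,\dots,0),\tag{2}$$
with parameter $(z,u_1,\dots,u_{i-1})$ and derivative order $\beta_i$. For $0<\sigma\le1$, call $T\subset[-\tau_0,\tau_0]$ *$\sigma$-thick* if
$$\int_T|P|\ge\sigma^{j+1}|P^{(j)}(0)|\qquad\text{for all }j\ge0\text{ and }\deg P\le N.$$

**Lemma 7.** *Fix a vertex and $z\in\Omega$. Let $\mathcal T=\{u:u_i\in T_i(u_1,\dots,u_{i-1})\text{ for all }i\le d\}$ be a Borel set in which every occurring $T_i$ is $\sigma_i$-thick. Then*
$$|\Phi(z,\mathcal T)|\gtrsim|\rho_0(z)|\prod_i\sigma_i^{1+\beta_i}.$$

*Proof.* By (F1), $\Phi(z,\cdot)$ has bounded multiplicity where $J\ne0$. Hence $|\Phi(z,\mathcal T)|\gtrsim\int_{\mathcal T}|J|$. By Lemma 6, each function $\varphi$ in (2) satisfies $\int_{T_i}|\varphi|\gtrsim\sigma_i^{1+\beta_i}|\varphi^{(\beta_i)}(0)|$. Apply this for $i=d,d-1,\dots,1$. ∎

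## III. System Model, Definitions and Main Results

### A. System Model and Definitions

Terminal $A$ (Alice) observes $X^n$ and Terminal $B$ (Bob) observes $Y^n$, drawn i.i.d. from an analytic source. A memoryless channel $W$ leads from $A$ to $B$, and an independent memoryless channel $\tilde W$ leads back. Their Shannon capacities are finite and are denoted by
$$t=C(W),\qquad\tilde t=C(\tilde W).$$
The one-way model of [3] is the case in which $\tilde W$ has constant output. A protocol of block length $n$ consists of:

- a fixed ordering of $n$ uses of $W$ and $n$ uses of $\tilde W$;
- measurable encoders, which compute each input from the sender's source sequence and the outputs it has received so far;
- measurable maps with which $A$ and $B$ compute $K$ and $L$, respectively, in a finite set $\mathcal K$.

**Definition 8** (following [2], [3])**.** A rate $H$ is *achievable* if there is a constant $c_0$ such that, for each $\epsilon>0$ and all large $n$, some protocol satisfies
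$$\Pr\{K\ne L\}\le\epsilon,\qquad|\mathcal K|\le2^{c_0n},\qquad\tfrac1nH(K)>H-\epsilon.\tag{3}$$
The *CR capacity* $C_{CR}$ is the supremum of the achievable rates.

### B. Main Results

**Theorem 9.** *Consider an analytic source, and let $t>0$ and $\tilde t=0$. If $Q=\infty$, then $C_{CR}=\infty$. If $Q<\infty$, then*
$$\frac Qk\,t-c\le C_{CR}\le Qt+c,\tag{4}$$
*and the following hold.*

1. *If $k=1$, then $C_{CR}=Qt+O(1)$.*
2. *If $k=m-1$, then $C_{CR}=\frac q{q-1}t+O(1)$. Here $q\ge2$ is the largest dimension, over $x$, of the span of the normals to the hyperplanes $\mathcal V(x,s)$ with $D(x,s)\ne0$.*
3. *If $k=m$, then $C_{CR}=t+O(1)$.*

**Theorem 10.** *Consider an analytic source $Y=X+\gamma(S)$ with $X$ and $S$ independent, and let $t>0$ and $\tilde t=0$. Put*
$$\kappa=\max_{\Pi\ne0}\frac{\operatorname{rank}\Pi}{\max_s\operatorname{rank}(\Pi\,d\gamma(s))},$$
*where $\Pi$ ranges over the linear maps on $\mathbb R^m$. If $\kappa=\infty$, then $C_{CR}=\infty$. Otherwise, $C_{CR}=\kappa t+o(t)$ as $t\to\infty$.*

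**Theorem 11.** *Consider an analytic source with $Q<\infty$. For all $t\ge1$ and $\tilde t\ge0$,*
$$\Gamma(t/k,\tilde t/\ell)-c\le C_{CR}\le\Gamma(t,\tilde t)+c\log(2+t+\tilde t).\tag{5}$$
*The lower bound needs at most three messages. In particular, if $k=\ell=1$, then $C_{CR}=\Gamma(t,\tilde t)+O(\log(2+t+\tilde t))$.*

**Remark 12.** Let $m\ge2$ and $Q<\infty$. Then $n_1\ge2$, and the $n_j$ increase strictly until they reach $m$. Hence $Q\le1+\binom m2$.

Equality holds when Bob knows a polynomial $y$ of degree less than $m$, Alice knows $(\xi,y(\xi),\dots,y^{(m-2)}(\xi))$, and $S=y^{(m-1)}$. Indeed, $k=1$, the field $B_1$ is a constant multiple of the total derivative in $\xi$, and $n_j=j+1$ for $1\le j<m$. The largest finite one-way slope of an analytic source in dimension $m$ is therefore exactly $1+\binom m2$. For the parabola of Section I, four is optimal.

**Remark 13.** For $m=3$, Theorem 9 leaves only the slopes $1,\frac32,2,3,4,\infty$, and all of them occur. The parabola gives 4. The others, in increasing order, come from additive noise on a cube, a paraboloid, a parabolic cylinder, a twisted cubic and a line segment.

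**Remark 14.** Let $m\ge2$ and $Y=X+\gamma(S)$ with $\gamma(s)=(s,s^2,\dots,s^m)$. The nonzero brackets of length $j\ge2$ are $\pm\gamma^{(j)}\cdot\partial_x$, with $j\le m$. They occur with every bidegree of total $j$ that uses both letters. A frame consists of $A_1$, $B_1$ and one bracket of each length $2,\dots,m$, so
$$\Gamma(t,\tilde t)=m(t+\tilde t)+\binom{m-1}2\min(t,\tilde t).$$
At high rate, a bit is worth $m$ common bits under one-way communication. It is worth $(m^2+m+2)/4$ common bits when the same total capacity is divided equally between the two directions.

## IV. Proof of Theorems 9–11

### A. Proof of the Lower Bounds

**Lemma 15.** *Let $U_1,\dots,U_r$ be finite-valued. Suppose that each $U_i$ is a function of $(X,U^{i-1})$, called forward, or of $(Y,U^{i-1})$, called backward. If*
$$\sum_{\rm forward}H(U_i|Y,U^{i-1})<t,\qquad\sum_{\rm backward}H(U_i|X,U^{i-1})<\tilde t,$$
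*then $C_{CR}\ge H(U_1,\dots,U_r)$. The second condition is omitted if no $U_i$ is backward.*

*Proof.* By martingale convergence, the inequalities remain true when $X$ and $Y$ are replaced by sufficiently fine finite quantizations. For $i=1,\dots,r$, convey the $n$ samples of $U_i$ by a Slepian–Wolf code [21] followed by a channel code. Let $K$ and $L$ be the terminals' versions of all these samples. They are correct with probability tending to one, and their alphabet has exponential size. Fano's inequality gives the last requirement in (3). ∎

Using only a fraction of the samples multiplies the communication rates and the CR rate by that fraction. We refer to this as time sharing.

**Lemma 16.** *Let $\xi$ be an analytic submersion to $\mathbb R^j$ near an interior point of $[0,1]^m$. Suppose that $\dim d\xi(\mathcal V(x,s))\le i$ there whenever $D(x,s)\ne0$. Then $C_{CR}\ge jt/i-c$ if $i\ge1$, and $C_{CR}=\infty$ if $i=0$ and $t>0$.*

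*Proof.* Take a small cube $R$ around the point, and let $p=\Pr\{X\in R\}$. Let $U$ be the cell of a $\delta$-grid containing $\xi(X)$ if $X\in R$, and let $U=*$ otherwise. Each cell has probability $\lesssim\delta^j$. Given $Y=y$ and $X\in R$, the point $Z$ lies almost surely in
$$\Sigma_y=\{z\in\Omega:x\in R,\ \psi(z)=y,\ D(z)\ne0\}.$$
By (F1) and (F2), the image of $\Sigma_y$ under $\xi$ meets $O(\delta^{-i})$ cells, uniformly in $y$. Hence
$$H(U)\ge pj\log\tfrac1\delta-c,\qquad H(U|Y)\le pi\log\tfrac1\delta+c.\tag{6}$$
For $i\ge1$ and large $t$, choose $\delta$ so that the last expression is $t-1$, and apply Lemma 15. For bounded $t$, the claim is trivial. For $i=0$, use a fixed fraction of the samples and let $\delta\to0$. ∎

**The case $Q=\infty$.** For large $j$, $\mathcal D^j$ is an involutive distribution of rank less than $m$ on some open set. Frobenius' theorem gives a scalar analytic submersion $\xi$ with $d\xi(\mathcal D^1)=0$. Lemma 16 applies with $i=0$.

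**Additive noise.** Where $D\ne0$, the space $\mathcal V(x,s)$ is the range of $d\gamma(s)$. Apply Lemma 16 to a maximizing $\Pi$, viewed as a map onto its range.

**The case $k=m-1$.** Choose interior points $(x_0,s_1),\dots,(x_0,s_q)$ with $D\ne0$ and independent normals. The map $\psi'$ has $\ell+1$ components. At $(x_0,s_i)$, some $\ell$ of them have an invertible derivative in $s$. Holding these constant defines a function $s_i(x)$. Let $\xi_i(x)$ be the remaining component at $(x,s_i(x))$.

Then $d\xi_i$ is a nonzero normal to $\mathcal V(x,s_i(x))$. Near $x_0$, the $d\xi_i$ are independent and, by maximality of $q$, span all normals at $x$. Thus $\ker d\xi\subset\mathcal V(x,s)$ whenever $D\ne0$, and Lemma 16 applies with $(j,i)=(q,q-1)$. When $Q<\infty$, the upper bound in (4) excludes $q=1$.

**The lower bound in (4).** Let $R$ be a small cube on which (F5) holds, and let $p=\Pr\{X\in R\}$. Choose a maximal $\delta$-separated subset of $R$ for the Carnot–Carathéodory distance. Let $U$ be its nearest point to $X$ if $X\in R$, and let $U=*$ otherwise. Each point is chosen with probability $\lesssim\delta^Q$.

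Parametrize $\Sigma_y$ by (F1), and cut the parameter cubes into $O(\delta^{-k})$ cubes of diameter at most $\delta$. Curves in $\Sigma_y$ project to curves tangent to $\mathcal D^1$. Each piece therefore projects to a set of Carnot–Carathéodory diameter at most $\delta$. By volume comparison, $U$ takes $O(1)$ values on it. Thus (6) holds with $(j,i)=(Q,k)$, and we conclude as before. Since $Q=m$ when $k=m$, this completes the lower bounds in Theorem 9.

For two-way communication, we need balls with two radii. Let $\mathcal B_r(z)$ be the set reached from $z$ by at most $r$ flows of letters, with times of modulus at most $\delta$ for type $B$ and at most $\tilde\delta$ for type $A$. This relation between points is symmetric. Put
$$v=\max_{(a,b)\in\mathcal N}\tilde\delta^a\delta^b .$$
Fix an interior point $z_0$ at which $D$ and the functions $\rho_0$ of all vertices are nonzero.

**Lemma 17.** *There is $\delta_0>0$ such that $|\mathcal B_d(z)|\gtrsim v$ and $|\mathcal B_{4d}(z)|\lesssim v$ for all $z$ near $z_0$ and all $\delta,\tilde\delta\in(0,\delta_0]$.*

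*Proof.* By equivalence of norms on polynomials, $[-\delta,\delta]$ is $c\delta$-thick. Lemma 7 gives the first estimate.

For the second, fix one of the finitely many words of length $4d$, and rescale its box of times to $[-1,1]^{4d}$. Choose $\delta_0$ so that the Taylor coefficients of order $j$ of every $J_I$ are $\lesssim(2\delta_0)^{-j}$. By the first part of Lemma 5, a term of order $j$ contributes $\lesssim2^{-j}v$ to the rescaled minor. All rescaled minors are thus $\lesssim v$.

By (F2), the image is already attained on a subset of dimension at most $d$, definable uniformly in $(z,\delta,\tilde\delta)$. Parametrize this subset by (F1). The Cauchy–Binet and area formulas bound the volume of the image by $O(v)$. ∎

**Code Construction.** Near $z_0$, the functions $(z_1,\dots,z_k,\psi')$ are coordinates in which $B_i=D\partial_i$. Let $\mathcal O$ be a small coordinate box around $z_0$. Choose a maximal set $\mathcal M\subset\mathcal O$ whose balls $\mathcal B_d$ are disjoint. It is finite, and it meets $\mathcal B_{2d}(z)$ for every $z\in\mathcal O$.

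The map $z\mapsto(x,\psi(z))$ is injective on the compact set $\Omega$. Hence there are neighborhoods $R$ of $x_0$ and $R'$ of $\psi(z_0)$ such that the event $\mathcal E=\{X\in R,\,Y\in R'\}$ forces $Z$ into the concentric box of half the size. Let $p=\Pr(\mathcal E)>0$.

**Encoders.**

1. Terminal $B$ sends $U_1=\mathbf 1\{Y\in R'\}$.
2. On $\mathcal E$, Terminal $A$ sends $U_2$, the first $k$ coordinates of $X$ rounded to a grid of mesh $c\delta$.
3. On $\mathcal E$, Terminal $B$ forms the point $Z^*$ with coordinates $(U_2,\psi'(Z))$. It sends the first point $U_3$ of $\mathcal M\cap\mathcal B_{2d}(Z^*)$.

Outside $\mathcal E$, we set $U_2=U_3=*$. Block encoding and decoding are as in Lemma 15.

**Rate Analysis.** For small $c$ and $\delta_0$, we have $Z^*\in\mathcal O\cap\mathcal B_k(Z)$. Thus $Z\in\mathcal B_{3d}(U_3)$, and each point of $\mathcal M$ is chosen with probability $\lesssim v$.

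Now condition on $\mathcal E$, on $X$, and on the cell of a $\tilde\delta$-grid containing $S$. If $\bar z$ is any compatible value of $Z$, then $Z\in\mathcal B_\ell(\bar z)$. Since $k+\ell\le d$, it follows that $\mathcal B_d(U_3)\subset\mathcal B_{4d}(\bar z)$. By disjointness and Lemma 17, only $O(1)$ values of $U_3$ remain possible. Therefore
$$H(U_3)\ge p\log\tfrac1v-c,\qquad H(U_2)\le pk\log\tfrac1\delta+c,$$
$$H(U_1)+H(U_3|X,U_1,U_2)\le p\ell\log\tfrac1{\tilde\delta}+c .$$

We have $\log\frac1v=\Gamma(\log\frac1\delta,\log\frac1{\tilde\delta})$, and $\Gamma$ is homogeneous and Lipschitz. Lemma 15 thus gives the lower bound in (5) when $t$ and $\tilde t$ both exceed a constant. Time sharing extends it to $t,\tilde t\ge1$. For $\tilde t<1$, it follows from the one-way lower bound and Lemma 4. ∎

### B. Proof of the Upper Bounds

We first reduce to one source letter. Channel noise can itself become common randomness [22], and the numbers $\eta,\tilde\eta$ below account for it.

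**Lemma 18.** *Let a protocol satisfy (3), and put $\mu=1/n+\epsilon c_0$. There are a random variable $U$ and numbers $\eta,\tilde\eta\ge0$ such that*
$$I(U;Z)\le\tfrac1nH(K)\le I(U;Z)+\eta+\tilde\eta+\mu,$$
$$I(U;Z|Y)\le t-\eta+\mu,\qquad I(U;Z|X)\le\tilde t-\tilde\eta .$$

*Proof.* Let $O_i$ and $\tilde O_i$ be the outputs of $W$ and $\tilde W$ at step $i\le2n$, with a constant for the unused channel. Write $O,\tilde O$ for the whole sequences, and put
$$n\eta=\sum_iI(\tilde O^{i-1};O_i|O^{i-1},Z^n),\qquad n\tilde\eta=\sum_iI(O^{i-1};\tilde O_i|\tilde O^{i-1},Z^n).$$
The chain rule gives $I(O;\tilde O|Z^n)=n(\eta+\tilde\eta)$. Fano's inequality gives $H(K|L)\le n\mu$. Hence
$$H(K|Z^n)\le I(K;L|Z^n)+n\mu\le n(\eta+\tilde\eta+\mu).$$
Furthermore,
$$I(K;Z^n|Y^n)+n\eta-n\mu\overset{(a)}\le I(O;Z^n|Y^n)+n\eta\overset{(b)}=\sum_iI(Z^n,\tilde O^{i-1};O_i|O^{i-1},Y^n)\overset{(c)}\le nt,$$
where (a) uses Fano's inequality, (b) is the chain rule, and (c) holds because each output depends on the sources and the past only through its input. In the same way, $I(K;Z^n|X^n)+n\tilde\eta\le n\tilde t$. No Fano term is needed here, since $K$ is a function of $(X^n,\tilde O)$.

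Let $\iota$ be an independent uniform index in $\{1,\dots,n\}$. Put $U=(K,Z^{\iota-1},\iota)$, and identify $Z$ with the $\iota$-th sample. Then $I(K;Z^n)=nI(U;Z)$, while $I(K;X^n)\le nI(U;X)$ and $I(K;Y^n)\le nI(U;Y)$. Subtracting gives $nI(U;Z|X)\le I(K;Z^n|X^n)$, and likewise for $Y$. ∎

For the next two lemmas, assume $Q<\infty$ and fix a vertex $(a,b)$. Put
$$\theta=\frac a{a+b-1},\qquad\theta'=\frac b{a+b-1}.$$
Let $\rho$ be $\rho_0\prod_iz_i(1-z_i)$, scaled so that $|\rho|\le1$ on $\Omega$.

**Lemma 19.** *Let $F,G\subset\Omega$ be preimages of Borel sets under $z\mapsto x$ and under $\psi$, respectively. Then*
$$\int_{F\cap G}\rho^4\,dz\lesssim|F|^\theta|G|^{\theta'}.$$

*Proof.* Let $0<r\le1$ and $E=F\cap G\cap\{|\rho|\ge r\}$, and suppose that $|E|>0$. On $E$, both $|\rho_0|$ and the distance to $\partial\Omega$ are $\gtrsim r$. Take $\tau=cr$, with $c$ so small that $2\tau\le\min(\tau_0,1)$ and that flows from $E$ remain in $\Omega$ for times up to $2\tau$.

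Let $V_1,\dots,V_d$ be the word of the vertex. Put $\Lambda_i=F$ if $V_i$ has type $A$, and $\Lambda_i=G$ otherwise. Starting from $E_d=E$, define
$$T_i(z)=\{|u|\le2\tau:e^{uV_i}z\in E_i\},\qquad\sigma_i=\min(c_N,1)\,\frac{\tau|E_i|}{|\Lambda_i|},$$
and let $E_{i-1}$ consist of the points $z\in E_i$ for which $T_i(z)$ is $\sigma_i$-thick. This is a Borel set, since countably many polynomials suffice to test thickness.

We claim that $|E_{i-1}|\ge|E_i|/(4N)$. For $\zeta\in\Omega$, let $T_\zeta=\{|u|\le\tau:e^{uV_i}\zeta\in E_i\}$. Volume preservation gives $\int|T_\zeta|\,d\zeta=2\tau|E_i|$, and $T_\zeta$ is empty unless $\zeta\in\Lambda_i$. The points with $|T_\zeta|\ge\tau|E_i|/|\Lambda_i|$ therefore contribute at least $\tau|E_i|$ to this integral. For such a point, (F4) shows that $e^{uV_i}\zeta\in E_{i-1}$ for a set of $u\in T_\zeta$ of measure at least $|T_\zeta|/(2N)$. Integrating gives $2\tau|E_{i-1}|\ge\tau|E_i|/(2N)$, as claimed.

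In particular, $E_0$ is nonempty and $\sigma_i\gtrsim r|E|/|\Lambda_i|$. Start at $z\in E_0$, and choose each $u_i$ in the set $T_i$ of the current point. The endpoint lies in $E$, so Lemma 7 gives
$$|E|\gtrsim r\Big(\frac{r|E|}{|F|}\Big)^a\Big(\frac{r|E|}{|G|}\Big)^b .$$
Since $a+b\ge2$, we obtain $|E|\lesssim r^{-3}|F|^\theta|G|^{\theta'}$. Multiply by $(2r)^4$ and sum over dyadic $r$. ∎

**Lemma 20.** *Every $U$ with $I(U;Z)<\infty$ satisfies*
$$I(U;Z)\le aI(U;Z|X)+bI(U;Z|Y)+c\log(2+I(U;Z)).\tag{7}$$
*If, in addition, $I(U;Z|X)=0$, then*
$$I(U;X)\le bI(U;X|Y)+c.\tag{8}$$

*Proof.* Let $\omega,f,g$ be the likelihood ratios
$$\frac{dP_{UZ}}{d(P_U\times P_Z)},\qquad\frac{dP_{UX}}{d(P_U\times P_X)},\qquad\frac{dP_{UY}}{d(P_U\times P_Y)} .$$
Put $\mathsf i=\lfloor\log f\rfloor$, $\mathsf j=\lfloor\log g\rfloor$ and $\Theta=\rho^4f^\theta g^{\theta'}/\omega$. For a fixed value of $U$, let
$$p_i=2^i|\{z:\mathsf i=i\}|,\qquad p_j'=2^j|\{z:\mathsf j=j\}|.$$
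The density bounds give $\sum_ip_i\lesssim1$ and $\sum_jp_j'\lesssim1$. By Lemma 19,
$$\mathbb E[\Theta\,\mathbf 1\{\mathsf i=i,\mathsf j=j\}\mid U]\lesssim p_i^\theta(p_j')^{\theta'}.\tag{9}$$
It follows that $\mathbb E[\Theta(1+|\mathsf i|)^{-2}(1+|\mathsf j|)^{-2}]\lesssim1$. The negative part of an information density has mean less than 1, so $\mathbb E|\mathsf i|$ and $\mathbb E|\mathsf j|$ are at most $I(U;Z)+3$. Jensen's inequality and (F3) give
$$\theta I(U;X)+\theta'I(U;Y)-I(U;Z)\le c\log(2+I(U;Z)).$$
Multiplying by $a+b-1$ proves (7).

Now let $I(U;Z|X)=0$, so that $\omega=f$. Put $\Delta=b\mathsf j-(b-1)\mathsf i$ and $M=2^{\Delta/(a+b-1)}$. Then $\Theta$ is comparable to $\rho^4M$.

The sum of (9) over the pairs with a given value of $\Delta$ is $O(1)$. For $b\ge2$, each $i$ and each $j$ occurs at most once, and Hölder's inequality applies because $\theta+\theta'\ge1$. For $b=1$, the index $j$ is fixed and $\theta=1$. Hence
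$$\mathbb E[\rho^4M(1+|\Delta|)^{-2}]\lesssim1.$$
Since $\sqrt M\lesssim1+M(1+|\Delta|)^{-2}$, we obtain $\mathbb E[\rho^4\sqrt M]\lesssim1$. Jensen's inequality and (F3) give $\mathbb E\Delta\le c$. Thus $bI(U;Y)-(b-1)I(U;X)\le c$, which is (8). ∎

**The upper bound in (5).** Choose a vertex attaining $\Gamma(t,\tilde t)$, and combine (7) with Lemma 18. Since $a,b\ge1$, the terms in $\eta$ and $\tilde\eta$ can be dropped:
$$\tfrac1nH(K)\le\Gamma(t,\tilde t)+(b+1)\mu+c\log\big(2+\tfrac1nH(K)\big).$$
For $\mu\le1$, this first gives $\frac1nH(K)\lesssim1+t+\tilde t$. Substituting this bound into the logarithm proves (5).

**The upper bound in (4).** If $\tilde t=0$, Lemma 18 gives $I(U;Z|X)=\tilde\eta=0$. Suppose that, for some $\kappa'\ge1$,
$$I(U;X)\le\kappa'I(U;X|Y)+c'\tag{10}$$
holds for all $U$ with $I(U;Z|X)=0$ and $I(U;X)<\infty$. Then Lemma 18 gives $C_{CR}\le\kappa't+c'$. By (8) and Lemma 4, we may take $\kappa'=Q$. It remains to improve $\kappa'$ in the special cases.

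**The cases $k=m$ and $k=m-1$.** Put $Y'=\psi'(Z)$. Where $D\ne0$, the map $\psi$ is locally constant on the fibers of $\psi'$. By (F1) and (F2), $H(Y|Y')\le c$.

If $k=m$, then (F3) shows that $h(X)$, $h(Y')$ and $h(X,Y')$ are finite. Thus $I(X;Y)<\infty$, and (10) holds with $\kappa'=1$.

If $k=m-1$, consider the map
$$(x,s_1,\dots,s_q)\mapsto(\psi'(x,s_1),\dots,\psi'(x,s_q))$$
at a point where all $D(x,s_i)\ne0$ and the $q$ normals are independent. A covector $(\nu_i)_i$ annihilating the range of its derivative satisfies
$$\nu_i\partial_s\psi'(x,s_i)=0\quad\text{for each }i,\qquad\sum_i\nu_i\partial_x\psi'(x,s_i)=0.$$
By the first equations, the $i$-th summand is normal to $\mathcal V(x,s_i)$. All summands therefore vanish. Since $d\psi'$ is onto, every $\nu_i$ is zero, so the map is a submersion at this point.

Let $Y_1',\dots,Y_q'$ be conditionally independent copies of $Y'$ given $(U,X)$. By (F3), their joint differential entropy is finite. Hence
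$$I(U;X)\ge h(Y_1',\dots,Y_q')-q\,h(Y'|U)\ge qI(U;Y)-c.$$
This is (10) with $\kappa'=q/(q-1)$, and Theorem 9 is proved.

**Additive noise.** Let $\kappa<\infty$ and $0<\lambda'<\lambda<1/\kappa$. Constants may now depend on $\lambda$ and $\lambda'$. Let $\mathcal V$ be the range of $d\gamma(S)$, which almost surely has dimension $\ell$, and let $\mathsf P(S)$ be the orthogonal projection onto it. We first find linear coordinates in which
$$\mathbb E\,\mathsf P(S)\succeq\lambda\,\mathrm{Id}.\tag{11}$$

For quadratic forms $G\succeq\mathrm{Id}$, consider the continuous function
$$\Psi(G)=\mathbb E\log\det(G|_{\mathcal V})-\lambda\log\det G .$$
Take a sequence of such forms with eigenvalues $2^{w_1}\ge\dots\ge2^{w_m}$ and $w_1\to\infty$. Along a subsequence, the eigenbases converge and $w_j/w_1\to\bar w_j$. Let $\Pi_j$ project onto the first $j$ limiting eigenvectors, and put $\bar w_{m+1}=0$.

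By Cauchy–Binet, $\det(G|_{\mathcal V})=\sum_I2^{\sum_{i\in I}w_i}v_I^2$, where the $v_I$ are the normalized Plücker coordinates of $\mathcal V$ in the eigenbasis. Keeping the lexicographically first coordinate with a nonzero limit gives, almost surely,
$$\liminf\frac{\log\det(G|_{\mathcal V})}{w_1}\ge\sum_j(\bar w_j-\bar w_{j+1})\dim\Pi_j\mathcal V\ge\frac1\kappa\sum_j\bar w_j .$$
The second inequality holds because an analytic matrix has its maximal rank almost everywhere. Since $\log\det(G|_{\mathcal V})\ge0$, Fatou's lemma gives $\liminf\Psi/w_1>0$. Thus $\Psi$ attains its minimum.

Choose coordinates in which the minimizer is the identity. Its derivative in any direction $ee^{\mathsf T}$ is nonnegative, so $\mathbb E|\mathsf Pe|^2\ge\lambda|e|^2$. This proves (11).

Now condition on a value of $U$. Since $I(U;Z|X)=0$, the noise $S$ remains independent of $X$ and keeps its density $p$. Let $X_\tau$ be $X$ plus independent Gaussian noise of covariance $\tau\,\mathrm{Id}$, and put $Y_\tau=X_\tau+\gamma(S)$. Denote their densities by $f$ and $g$, and put $\sigma=(\nabla f/f)(X_\tau)$. The score of $Y_\tau$ is $\mathbb E[\sigma|Y_\tau]$.

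Choose a smooth function $\chi$, compactly supported in the part of $(0,1)^\ell$ where $d\gamma$ has rank $\ell$, such that $\mathbb E(1-\chi(S)/p(S))^2\le\varepsilon^2$. On its support,
$$\mathsf P(s)\nabla f(y-\gamma(s))=-d\gamma\,(d\gamma^{\mathsf T}d\gamma)^{-1}\nabla_s\big[f(y-\gamma(s))\big].$$
Integration by parts in $s$ and the lower bound on $p$ give
$$\Big|\mathbb E\Big[\frac\chi p\,\mathsf P\sigma\Bigm|Y_\tau=y\Big]\Big|\le\frac{c_\varepsilon}{g(y)}\int_{[0,1]^\ell} f(y-\gamma(s))\,ds\le c_\varepsilon'.$$
Write $\mathcal I$ for Fisher information. By conditional Jensen, independence and (11),
$$\mathcal I(Y_\tau)^{1/2}\le\Big\|\sigma-\frac\chi p\mathsf P\sigma\Big\|_2+c_\varepsilon'\le\big(\sqrt{1-\lambda}+\varepsilon\big)\mathcal I(X_\tau)^{1/2}+c_\varepsilon' .$$
For small $\varepsilon$, it follows that $\mathcal I(Y_\tau)\le(1-\lambda')\mathcal I(X_\tau)+c$, uniformly in $\tau$ and in the value of $U$.

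Integrate de Bruijn's identity over $0<\tau\le1$. The entropies at $\tau=1$ are uniformly bounded because $X$ and $Y$ are bounded. Averaging over $U$ gives
$$-h(Y|U)\le-(1-\lambda')h(X|U)+c.$$
Hence $I(U;Y)\le(1-\lambda')I(U;X)+c$, which is (10) with $\kappa'=1/\lambda'$. Since $\lambda'$ can be arbitrarily close to $1/\kappa$, Theorem 10 follows. ∎

## V. Conclusions

For analytic sources with infinite mutual information, the CR capacity can be finite and still grow several times faster than the channel capacity. We determined the one-way slope for $k\in\{1,m-1,m\}$ and for independent additive noise, and the leading two-way term for $k=\ell=1$ under the bracket condition. For other sources with $2\le k\le m-2$, our one-way bounds differ by a factor $k$. For $\max(k,\ell)\ge2$, our leading two-way terms differ by a factor of at most $\max(k,\ell)$. We have not closed these gaps.
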